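\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\dH}{d_{\mathrm{H}}}

\begin{document}
\title{Limits of Random Coding and Sphere Packing in Mismatched Ratio List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With maximum likelihood decoding and exponentially large lists, the random coding and sphere-packing exponents of a discrete memoryless channel coincide. Somekh-Baruch asked whether this has a counterpart under mismatched decoding. We show that both bounds can be far from the reliability function at once, even when the mismatch costs no capacity.

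Our channel consists of $J$ identical parallel binary symmetric channels, and the metric is a weighted Hamming distance. Let $\rho$ be the normalized logarithm of the ratio of codebook size to list size, and let $\Esp$ be the sphere-packing exponent of one component. When $\rho/J$ lies between the critical rate and the capacity of a component, we prove that the infimum of the reliability function over the weights is exactly $\Esp(\rho/J)$, whatever the list size. It is approached as the weights become widely separated. In the same limit, the best sphere-packing exponent based on a block-memoryless auxiliary channel tends to $J\Esp(\rho/J)$. Block-memoryless random ensembles that superimpose at most $d\le J$ codebooks have limiting exponent at most $\Esp(\rho/d)$, with equality when $\rho/d$ is at least the critical rate. This holds uniformly in the size of the blocks and allows expurgation. In particular, the error exponent analogue of the Csisz\'ar--Narayan product-space conjecture fails for a strictly positive channel with four inputs.
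\end{abstract}

\newpage

\section{Introduction}

A list decoder \cite{Elias,Wozencraft} returns several messages, and it succeeds when the transmitted message is one of them. In the ratio list decoding framework of Somekh-Baruch \cite{Ratio}, a code of length $n$ with $M_n$ messages and list size $L_n$ is measured by its normalized log-ratio $\rho=\frac1n\ln(M_n/L_n)$. She showed that if the list must consist of the messages that score highest under a prescribed metric, then the supremum of the achievable values of $\rho$ is the mismatch capacity.

For a discrete memoryless channel (DMC) with the maximum likelihood metric, exponentially large lists also lead to a complete solution of the error exponent problem. Independent random codewords attain the sphere-packing bound of Shannon, Gallager and Berlekamp \cite{SGB} at every $\rho$ below capacity \cite{CKbook,Merhav}. A mismatched version of this random coding bound is given in \cite[Theorem 8]{Ratio}, followed by the question of whether the tightness result has a mismatched equivalent. As stated there, the bound permits any distribution on words of length $n$, including the uniform distribution on an optimal code. We consider the question for memoryless and constant-composition distributions, as in the matched theorem, and for their multi-letter and multi-user extensions.

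These extensions matter because single-letter random coding \cite{CK81} need not even achieve the mismatch capacity. Csisz\'ar and Narayan \cite{CN} obtained higher rates by treating blocks of $k$ letters as single letters, and conjectured that these product-space rates tend to the mismatch capacity as $k\to\infty$. Lapidoth \cite{Lapidoth} obtained higher rates by combining two codebooks. Superposition coding and its refinement were analyzed by Somekh-Baruch \cite{SBach} and by Scarlett, Martinez and Guill\'en i F\`abregas \cite{Multiuser}. Random coding and expurgated exponents appear in \cite{CK81,SBach,Multiuser,Saddle,Expurgated}, and exponents for randomized mismatched list decoders in \cite{MY}. See \cite{Survey} for a survey.

On the converse side, mismatched sphere-packing bounds for list size one were proved by Asadi Kangarshahi and Guill\'en i F\`abregas \cite{KG} and by Somekh-Baruch \cite{Genie}. The latter bound was strengthened in \cite{SBrel}, which to our knowledge is the tightest general upper bound at positive rates. The zero-rate exponent is known for a broad class of channels and metrics \cite{BGD}.

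One might hope that these two families of bounds meet in the multi-letter limit, at least near capacity and when the mismatch capacity is known. We show that they need not, and we determine how far each of them is from the truth in a natural family of examples. The channel consists of $J$ parallel binary symmetric channels (BSCs) with a common crossover probability, and the decoder wrongly believes that their crossover probabilities differ. The mismatch capacity is then equal to the Shannon capacity. Write $\Esp$ for the sphere-packing exponent of one BSC, and let $\rho/J$ lie between its critical rate and its capacity. As the weights that the decoder gives to the components become widely separated, we obtain the following limits.
\begin{itemize}
\item The reliability function tends to $\Esp(\rho/J)$ for every list size. No choice of positive weights gives a smaller value.
\item The best exponent of an ensemble that superimposes at most $d\le J$ codebooks tends to $\Esp(\rho/d)$, even after taking the supremum over the block size $k$. Independent codewords have $d=1$. Two-user parallel coding, superposition coding and refined superposition coding have $d=2$.
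\item The best sphere-packing exponent based on a block-memoryless auxiliary channel tends to $J\Esp(\rho/J)$. On an interval of rates below capacity, the bound of \cite{SBrel} is no smaller in the limit.
\end{itemize}

Parallel BSCs were used by Lapidoth \cite{Lapidoth} to show that structured codes can achieve higher mismatched rates than independent codewords. Our direct parts are routine extensions of that idea and of superposition coding. The main work is in the converses. They rest on a version of the classical counting proof of the sphere-packing bound that acts on one component of the channel, inside a window chosen according to the code.

Section~\ref{sc:def} sets up the problem. The reliability function is treated in Section~\ref{sc:rel}, random ensembles in Section~\ref{sc:rc}, and upper bounds of sphere-packing type in Section~\ref{sc:sp}. Section~\ref{sc:sum} describes what remains open.

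\section{Problem Formulation and Definitions}\label{sc:def}

Fix $p\in(0,\frac12)$ and an integer $J\ge2$. The channel $W$ has alphabets $\calX=\calY=\{0,1\}^J$ and flips each of the $J$ bits independently with probability $p$. A word of length $n$ is written $\bx=(\bx_1,\dots,\bx_J)$, where $\bx_j\in\{0,1\}^n$ is called its $j$th \emph{layer}. We write $\bx_{\le j}$ for the first $j$ layers and $\bx_{<j}$ for the first $j-1$. Given weights $w_1\ge\dots\ge w_J>0$, the metric is
\begin{equation}
q_w(\bx,\by)=-\sum_{j=1}^J w_j\,\dH(\bx_j,\by_j),
\end{equation}
where $\dH$ is the Hamming distance. Up to an additive constant, this is the log-likelihood of parallel BSCs with crossover probabilities $1/(1+e^{w_j})$. Equal weights give maximum likelihood decoding.

A code $\calC$ assigns a word $\bx(m)$ to each of $M$ messages, and the words need not be distinct. As in \cite{Ratio}, its error probability with an integer list size $L\ge1$ is
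\begin{equation}
P_e(\calC,L)=\frac1M\sum_{m}\Pr\Big\{\big|\{m':q_w(\bx(m'),\bY)\ge q_w(\bx(m),\bY)\}\big|>L\ \Big|\ \bx(m)\text{ sent}\Big\}.
\end{equation}
In particular, a message whose codeword belongs to more than $L$ messages is always in error.

\begin{definition}
For $\rho>0$, the reliability function $E_w(\rho)$ is the supremum of all $E\ge0$ for which there are codes $\calC_n$ with $M_n$ messages and list sizes $L_n$ such that
\begin{equation}\label{eq:ratio}
\liminf_{n\to\infty}\frac1n\ln\frac{M_n}{L_n}\ge\rho,
\end{equation}
and $P_e(\calC_n,L_n)\le e^{-nE}$ for infinitely many $n$.
\end{definition}

This definition covers ordinary decoding, exponential lists, and message sets that grow faster than exponentially.

Let $h(\cdot)$ and $D(\cdot\|\cdot)$ denote the binary entropy and the divergence, in nats. Put $c(v)=\ln2-h(v)$ and $C_0=c(p)$, so that the Shannon capacity of $W$ is $C=JC_0$. For $0\le r\le C_0$, let $\delta(r)\in[p,\frac12]$ solve $c(\delta(r))=r$. The sphere-packing exponent of one BSC is
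\begin{equation}
\Esp(r)=D(\delta(r)\|p),\qquad 0\le r\le C_0,
\end{equation}
and $\Esp(r)=0$ for $r>C_0$. Let $\Er(r)$ be the random coding exponent of the same BSC \cite[Section 5.6]{Gallager}. It is continuous, nonincreasing, and positive for $r<C_0$. It equals $\Esp(r)$ for $r\ge\Rcr$, where $\Rcr=c\big(\sqrt p/(\sqrt p+\sqrt{1-p})\big)$ is the critical rate.

\begin{definition}
For $\gamma\in(0,\frac12]$, the weights are $\gamma$-separated if $\sum_{l>j}w_l\le\gamma w_j$ for all $j$.
\end{definition}

An example is $w_j=(1+1/\gamma)^{-j}$. Throughout, we write
\begin{equation}
\kappa=h(\gamma)+\gamma\ln(1/p),
\end{equation}
which tends to zero with $\gamma$. A limit as $\gamma\to0$ is taken along any family of $\gamma$-separated weights, and always after the limit $n\to\infty$.

\section{Converse and Direct Results for the Reliability Function}\label{sc:rel}

\begin{theorem}\label{th:rel}
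(i) Converse part: If $w$ is $\gamma$-separated and $\rho>J\kappa$, then
\begin{equation}
E_w(\rho)\le\Esp(\rho/J-\kappa)+\kappa .
\end{equation}
(ii) Direct part: For every $w$, every $n$ and all integers $M\ge L\ge1$, there is a code with $M$ messages such that
\begin{equation}
P_e(\calC,L)\le J^2\exp\Big\{-n\Er\Big(\frac1{Jn}\ln\frac ML+\frac{\ln2}n\Big)\Big\}.
\end{equation}
Hence $E_w(\rho)\ge\Er(\rho/J)$ for all $\rho>0$.
\end{theorem}

By part (ii), the mismatch capacity is $C$ for every $w$. The two parts together give the following.

\begin{corollary}\label{cr:rel}
For $J\Rcr\le\rho<C$,
\begin{equation}
\inf_wE_w(\rho)=\lim_{\gamma\to0}E_w(\rho)=\Esp(\rho/J).
\end{equation}
The same holds if the list sizes $L_n$ are prescribed in advance.
\end{corollary}

With equal weights, $n$ uses of $W$ are $Jn$ uses of a BSC with a matched decoder, and the exponent in this range is $J\Esp(\rho/J)$. Thus the worst-case cost of wrong weights is exactly a factor of $J$.

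\subsection{Sphere Packing in a Window}

All our converses use the next lemma. It bounds the number of codewords that can differ in layer $j$ only inside a given window, while agreeing in all heavier layers.

\begin{lemma}\label{lm:window}
Let $w$ be $\gamma$-separated. Let $\calC_n$ have $M_n$ messages and satisfy $P_e(\calC_n,L_n)\le e^{-nE}$, for $n$ in an infinite set. Let $\lambda\in[0,1]$ and $v\in[p,\frac12]$ satisfy
\begin{equation}\label{eq:budget}
\lambda D(v\|p)+\kappa<E.
\end{equation}
For each $n$, let $j$ be a layer and let $G_n$ be a set of at least $e^{-o(n)}M_n$ messages, partitioned into at most $K_n$ classes. Suppose that:
\begin{enumerate}
\item[(a)] each class has a window $T\subseteq\{1,\dots,n\}$, of size at most $\lambda n+o(n)$ uniformly over the classes, such that the codewords of the class agree in $\bx_{<j}$ and agree in $\bx_j$ outside $T$;
\item[(b)] at most $B_n$ messages of $G_n$ share any one value of $\bx_{\le j}$.
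\end{enumerate}
Then
\begin{equation}\label{eq:window}
|G_n|\le K_n\max\{B_n,L_n\}\,e^{n(\lambda c(v)+\kappa)+o(n)}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscript $n$. Enlarge the windows to a common size $s=\lambda n+o(n)$, which preserves (a). Put $u=\lfloor vs\rfloor$ and $t=\lfloor\gamma n/2\rfloor+1$. For large $n$ we have $t\le\gamma n$, so $\binom nt\le e^{nh(\gamma)}$. Define
\begin{equation}
\Lambda=\frac{|G|\binom su}{2K\,2^s}.
\end{equation}
Since $2^{-s}\binom su=e^{-n\lambda c(v)+o(n)}$ and $h(\gamma)\le\kappa$, it suffices to show that
\begin{equation}\label{eq:Lambda}
\Lambda>(B+L)e^{nh(\gamma)}
\end{equation}
holds for only finitely many $n$. Consider a large $n$ for which it holds.

Form all pairs $(m,\bz)$ in which $m\in G$ and $\bz$ is a binary string on the window of $m$, at distance exactly $u$ from the restriction of $\bx_j(m)$. There are $|G|\binom su$ such pairs. Group them into cells according to $\bz$ and the class of $m$. There are at most $K2^s$ cells, so at least half of the pairs lie in cells of size at least $\Lambda$. Fix one of these pairs $(m,\bz)$.

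By (a) and (b), at most $Be^{nh(\gamma)}$ messages $m'$ of its cell satisfy $\dH(\bx_j(m'),\bx_j(m))\le\gamma n$. By \eqref{eq:Lambda}, more than $Le^{nh(\gamma)}$ messages of the cell remain. For each remaining $m'$, the words $\bx_j(m')$ and $\bx_j(m)$ agree outside the window and are equally far from $\bz$ inside it. Hence $\bz$ agrees with $\bx_j(m)$ in exactly half of the positions where the two words differ, and this half contains at least $t$ positions. Select $t$ of them. By the pigeonhole principle, the same set $F$ is selected for more than $L$ messages $m'$.

Let $\bz'$ be $\bz$ with the positions of $F$ flipped. Suppose that $m$ is sent and that $\bY_j$ equals $\bz'$ on the window. Each of these messages $m'$ is then closer to the output than $m$ by $2t$ in layer $j$, and agrees with $m$ in all heavier layers. Whatever the rest of the output is,
\begin{equation}
q_w(\bx(m'),\bY)-q_w(\bx(m),\bY)\ge2tw_j-n\sum_{l>j}w_l>0,
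\end{equation}
so a list error occurs.

Given $m$, the string $\bz'$ is received with probability $p^{u+t}(1-p)^{s-u-t}\ge p^{\gamma n}p^u(1-p)^{s-u}$. For fixed $m$, each $\bz'$ arises from at most $\binom nt$ strings $\bz$. Summing over the pairs,
\begin{equation}
P_e\ge\frac{|G|}{2M}\binom su p^u(1-p)^{s-u}\,p^{\gamma n}e^{-nh(\gamma)}
=e^{-n(\lambda D(v\|p)+\kappa)-o(n)}.
\end{equation}
By \eqref{eq:budget}, this contradicts $P_e\le e^{-nE}$ for large $n$.
\end{proof}

\subsection{Proof of the Converse Part of Theorem \ref{th:rel}}

\begin{proof}
Suppose that \eqref{eq:ratio} holds and that $P_e\le e^{-nE}$ for infinitely many $n$, where $E>\Esp(\rho/J-\kappa)+\kappa$. By continuity, there is $v\in[p,\frac12]$ with
\begin{equation}\label{eq:vchoice}
c(v)+\kappa<\rho/J,\qquad D(v\|p)+\kappa<E.
\end{equation}
Let $\mu_j(m)$ be the number of messages $m'$ with $\bx_{\le j}(m')=\bx_{\le j}(m)$, so that $\mu_0(m)=M_n$. Put $r_n=\frac1{Jn}\ln(M_n/L_n)$, which is positive for large $n$.

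A message with $\mu_J(m)>L_n$ is always in error. So for large $n$, at least half of the messages satisfy $\mu_J(m)\le L_n=M_ne^{-Jnr_n}$. To each of them assign the least $j\ge1$ with $\mu_j(m)\le M_ne^{-jnr_n}$. Some $j$ is assigned to a set $G_n$ of at least $M_n/(2J)$ messages.

Partition $G_n$ according to $\bx_{<j}$, and take the whole block as the window. Every $m\in G_n$ has $\mu_{j-1}(m)\ge M_ne^{-(j-1)nr_n}$, so there are at most $K_n=e^{(j-1)nr_n}$ classes. Condition (b) holds with $B_n=M_ne^{-jnr_n}\ge L_n$. Lemma~\ref{lm:window} with $\lambda=1$ yields
\begin{equation}
\frac{M_n}{2J}\le M_ne^{-nr_n}e^{n(c(v)+\kappa)+o(n)}.
\end{equation}
Therefore $\rho/J\le c(v)+\kappa$, which contradicts \eqref{eq:vchoice}.
\end{proof}

\subsection{Proof of the Direct Part of Theorem \ref{th:rel}}

We use superposition coding with $d\le J$ levels. The case $d<J$ will be needed in Section~\ref{sc:rc}. A message is $m=(m_1,\dots,m_d)$, where each $m_i$ takes an integer number $e^{nr}$ of values. For $j\le d$, layer $j$ of the codeword is a uniformly random string $\bx_j(m_1,\dots,m_j)$, and all these strings are independent. The other layers are zero. We call this the \emph{$d$-level tree code}.

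\begin{lemma}\label{lm:tree}
For every $w$ and every message, the error probability of the $d$-level tree code with list size one, averaged over the code, is at most $d^2e^{-n\Er(r)}$.
\end{lemma}

\begin{proof}
Suppose that $m$ is sent and that $m'\ne m$ scores at least as high. Let $l$ be the first index at which they differ, and put $\Delta_j=\dH(\bx_j(m'),\bY_j)-\dH(\bx_j(m),\bY_j)$. Summation by parts gives
\begin{equation}
0\ge\sum_{j=l}^dw_j\Delta_j=\sum_{t=l}^{d-1}(w_t-w_{t+1})\sum_{j=l}^t\Delta_j+w_d\sum_{j=l}^d\Delta_j .
\end{equation}
The coefficients are nonnegative and $w_d>0$. Hence $\sum_{j=l}^t\Delta_j\le0$ for some $t\in\{l,\dots,d\}$.

For fixed $l$ and $t$, this is an error event of minimum distance decoding over $n'=(t-l+1)n$ uses of the BSC. There are at most $e^{n'r}$ competing strings, each of which is uniform and independent of the transmitted string and the noise. Gallager's bound \cite[Theorem 5.6.2]{Gallager}, whose proof needs only this pairwise independence, bounds the probability of the event by $e^{-n'\Er(r)}\le e^{-n\Er(r)}$. A union bound over $l$ and $t$ completes the proof.
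\end{proof}

For Theorem~\ref{th:rel}(ii), take $d=J$ and $e^{nr}=\lceil(M/L)^{1/J}\rceil\le2(M/L)^{1/J}$. Assign at most $L$ of the $M$ messages to each leaf of the tree. A list error requires another leaf to score at least as high as the transmitted one, so Lemma~\ref{lm:tree} gives the claim. \qed

\section{Random Coding with a Bounded Number of Codebooks}\label{sc:rc}

The tree code of Theorem~\ref{th:rel} superimposes $J$ codebooks. We now show that fewer codebooks do not suffice, however large the blocks that are treated as single letters.

\subsection{The Ensembles and Their Exponents}

An ensemble of \emph{order} $k$ is built from the following data, which do not depend on $n$. There are finite-valued random variables $U=(U_1,\dots,U_\nu)$, called components, with joint law
\begin{equation}\label{eq:factor}
Q(u)=\prod_{i=1}^\nu Q_i(u_i|u_{\pi(i)}).
\end{equation}
Here $\pi(i)\subseteq\{1,\dots,i-1\}$ is the set of ancestors of $i$, and $l\in\pi(i)$ implies $\pi(l)\subseteq\pi(i)$. There are also a function $X=\phi(U)\in\calX^k$ and rates $R_1,\dots,R_\nu\in[0,\infty)$.

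A set $S\subseteq\{1,\dots,\nu\}$ is \emph{closed} if $\pi(i)\subseteq S$ for all $i\in S$. Unions and intersections of closed sets are closed. We write $U_S=(U_i)_{i\in S}$ and $R_S=\sum_{i\in S}R_i$.

For $n=kN$, a message is $m=(m_1,\dots,m_\nu)$, where $m_i$ takes $e^{nR_i+o(n)}$ values. The code is generated by random sequences $\bU_i(m)$ of length $N$, where $\bU_i(m)$ depends on $m$ only through $m_i$ and $m_{\pi(i)}$. The codeword $\bx(m)$ is obtained by applying $\phi$ to each of the $N$ entries of $\bU(m)=(\bU_1(m),\dots,\bU_\nu(m))$.

We make one assumption on the law of the code. There is a sequence $\tau_n=e^{o(n)}$ such that, for all messages $m,m'$ (possibly equal) and all $\bu,\bu'$,
\begin{equation}\label{eq:dom}
\Pr\{\bU(m)=\bu,\ \bU(m')=\bu'\}\le\tau_n\,Q^N(\bu)\,Q^N(\bu'|\bu_S),
\end{equation}
where $S$ is the largest closed set on which $m$ and $m'$ agree. This holds with $\tau_n=1$ when the sequences are drawn conditionally independently from the memoryless laws $Q_i^N$. It also holds for the usual constant-composition and cost-constrained versions \cite{Saddle,Multiuser}, whose probabilities exceed the memoryless ones by at most a subexponential factor.

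\begin{definition}
Let $\ell_i$ be the probability that $Q_i(\cdot|U_{\pi(i)})$ is not a point mass, and let $S_0$ be the largest closed set with $R_{S_0}=0$. The load of the ensemble is $\sum_{i\notin S_0}\ell_i$.
\end{definition}

The load is the average number of codebooks that are active in a block. Time-sharing sequences belong to $S_0$ and are not counted. Here are the standard examples, each of which may be used with any order $k$.
\begin{itemize}
\item Independent codewords have load at most $1$. This covers \cite[Theorem 8]{Ratio} with a distribution that is memoryless, or of constant composition, over blocks of $k$ letters.
\item Two-user parallel coding \cite{Lapidoth} has $\pi(1)=\pi(2)=\emptyset$, and superposition coding \cite{SBach,Multiuser} has $\pi(2)=\{1\}$. Both have load at most $2$.
\item Refined superposition coding \cite{Multiuser} has a cloud center $U_1$ and one further component for each value of $U_1$. That component is constant unless $U_1$ takes the corresponding value. The number of components is unbounded, but the load is at most $2$.
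\end{itemize}

\begin{definition}\label{df:Ed}
$E_w^{(d)}(\rho)$ is the supremum of all $E\ge0$ for which there are an ensemble of any order with load at most $d$, list sizes satisfying \eqref{eq:ratio}, and a sequence $\sigma_n=e^{-o(n)}$ with the following property. For infinitely many $n$, with probability at least $\sigma_n$, the code has a subcode $\calC'_n$ with at least $\sigma_nM_n$ messages and $P_e(\calC_n',L_n)\le e^{-nE}$.
\end{definition}

By Markov's inequality, the exponent of the ensemble-average error probability is at most $E_w^{(d)}(\rho)$. The definition also allows expurgation that discards all but a subexponential fraction of the code.

\begin{theorem}\label{th:rc}
(i) Converse part: If $w$ is $\gamma$-separated, $\kappa\le1$ and $\rho>3J\sqrt\kappa$, then for every $d>0$,
\begin{equation}\label{eq:rc}
E_w^{(d)}(\rho)\le\kappa+\max\Big\{\Esp\Big(\frac{\rho-3J\sqrt\kappa}d\Big),\ \sqrt\kappa\,\Esp(0)\Big\}.
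\end{equation}
(ii) Direct part: For every $w$, every $\rho>0$ and every integer $1\le d\le J$, we have $E_w^{(d)}(\rho)\ge\Er(\rho/d)$. This is achieved with order one and with any list size $L_n=\lceil e^{n\Theta}\rceil$, $\Theta\ge0$.
\end{theorem}

\begin{corollary}\label{cr:rc}
For integers $1\le d\le J$ and $\rho\ge d\Rcr$,
\begin{equation}
\inf_wE_w^{(d)}(\rho)=\lim_{\gamma\to0}E_w^{(d)}(\rho)=\Esp(\rho/d).
\end{equation}
If $d<J$ and $dC_0\le\rho<C$, then $E^{(d)}_w(\rho)/E_w(\rho)\to0$ as $\gamma\to0$.
\end{corollary}

Taking $J=2$, $d=1$ and a small fixed $\gamma$ gives a strictly positive channel with four inputs for which the product-space random coding exponents do not converge to the reliability function. Taking $J=3$ and $d=2$ gives the same conclusion for all the multi-user ensembles listed above.

\begin{example}
Let $p=0.1$, $J=3$ and $\rho=3c(0.2)\approx0.578$ nats. As $\gamma\to0$, the best exponents with loads $1$, $2$ and $3$ tend to $0$, approximately $0.0078$, and approximately $0.0444$. The last value is the limit of the reliability function. The sphere-packing exponent is approximately $0.1332$.
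\end{example}

The direct part follows from Lemma~\ref{lm:tree}. The $d$-level tree code is an ensemble of order one and load $d$, with $\pi(i)=\{1,\dots,i-1\}$. Adding a constant component whose index takes $L_n$ values repeats each codeword $L_n$ times and leaves the load unchanged.

\subsection{Proof of the Converse Part of Theorem \ref{th:rc}}

The idea is to follow the number of distinct values of $\bx_{\le j}$ as $j$ grows. A short window shows that a layer can make room for lighter layers only if its randomness is almost exhausted by the codebooks that are resolved at that layer. A long window then bounds the rate carried by those codebooks.

Write $H_k$ for entropy under $Q$ divided by $k$, and let $X_j$ be layer $j$ of the block $X$. For closed $S$ and $0\le j\le J$, define
\begin{equation}
f_j(S)=R_S+H_k(X_{\le j}|U_S),\qquad A_j=\min_{S\text{ closed}}f_j(S).
\end{equation}
Note that $A_0=f_0(S_0)=0$. The next lemma is an instance of the monotonicity of minimizers of submodular functions \cite{Topkis}.

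\begin{lemma}\label{lm:chain}
There are closed sets $S_0\subseteq S_1\subseteq\dots\subseteq S_J$ with $f_j(S_j)=A_j$ for all $j$.
\end{lemma}

\begin{proof}
For closed $S$, \eqref{eq:factor} gives $H(U_S)=\sum_{i\in S}H(U_i|U_{\pi(i)})$. Thus $f_j(S)$ is the sum of an additive function of $S$ and the submodular function $H_k(X_{\le j},U_S)$, so it is submodular on closed sets.

Let $S=S_{j-1}$, and let $S'$ minimize $f_j$. By submodularity and the minimality of $S$,
\begin{equation}
f_{j-1}(S\cup S')\le f_{j-1}(S')+f_{j-1}(S)-f_{j-1}(S\cap S')\le f_{j-1}(S').
\end{equation}
Also $H_k(X_j|X_{<j},U_{S\cup S'})\le H_k(X_j|X_{<j},U_{S'})$. Adding the two inequalities gives $f_j(S\cup S')\le f_j(S')$, so we can take $S_j=S\cup S'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rc}(i)]
Suppose that an ensemble of load at most $d$ has the property in Definition~\ref{df:Ed} for some $E$ larger than the right side of \eqref{eq:rc}. Put $b=\lceil\kappa^{-1/2}\rceil$. Then
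\begin{equation}\label{eq:bchoice}
\tfrac1bD(\tfrac12\|p)+\kappa<E,\qquad (b+1)\kappa\le3\sqrt\kappa .
\end{equation}
By continuity, we can choose $v\in[p,\frac12]$ with
\begin{equation}\label{eq:vchoice2}
D(v\|p)+\kappa<E,\qquad d\,c(v)+3J\sqrt\kappa<\rho .
\end{equation}

\emph{Step 1: Choosing a realization.}
Call $m$ \emph{typical} if the empirical distribution $\hat Q$ of $\bU(m)$ satisfies $|\hat Q(u)-Q(u)|\le\epsilon_nQ(u)$ for all $u$. By \eqref{eq:dom} with $m'=m$ and Hoeffding's inequality, we can let $\epsilon_n\to0$ so slowly that each message is atypical with probability $o(\sigma_n^2)$.

Let $Z$ be a fixed function of $U$, let $\bz(m)$ be the corresponding sequence, and let $S$ be closed. Uniformly over typical messages,
\begin{equation}\label{eq:aep}
Q^N(\bz(m)|\bU_S(m))=e^{-nH_k(Z|U_S)+o(n)}.
\end{equation}
Since $m_S$ determines $\bU_S(m)$, it follows that in every realization of the code
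\begin{equation}\label{eq:count}
\big|\{(m_S,\bz(m)):m\text{ typical}\}\big|\le e^{n(R_S+H_k(Z|U_S))+o(n)}.
\end{equation}

As before, let $\mu_j(m)$ count the messages of the whole code that share the value $\bx_{\le j}(m)$. At most $M_ne^{-nR_S+o(n)}$ messages agree with $m$ on $S$. Therefore \eqref{eq:dom} and \eqref{eq:aep} give
\begin{equation}\label{eq:first}
\mathbb E\big[\mu_j(m)1\{m\text{ typical}\}\big]\le\sum_{S\text{ closed}}M_ne^{-nf_j(S)+o(n)}\le M_ne^{-nA_j+o(n)}.
\end{equation}
Let $B_{j,n}$ be $n\sigma_n^{-2}$ times the right side of \eqref{eq:first}, so that $B_{j,n}=M_ne^{-nA_j+o(n)}$. Call $m$ \emph{good} if it is typical and $\mu_j(m)\le B_{j,n}$ for all $j$.

By Markov's inequality, each message fails to be good with probability $o(\sigma_n^2)$. Applying it again, the probability that more than $\sigma_nM_n/2$ messages are not good is $o(\sigma_n)$. Hence, for infinitely many $n$, some realization has a subcode $\calC_n'$ with $P_e(\calC'_n,L_n)\le e^{-nE}$ whose set $G_n$ of good messages has size at least $\sigma_nM_n/2$. Fix these subcodes.

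We will apply Lemma~\ref{lm:window} to $\calC_n'$ and $G_n$, with $B_n=B_{j,n}$ and $L_n\le M_ne^{-n\rho+o(n)}$. If the number of classes is at most $e^{na+o(n)}$ and $(\lambda,v')$ satisfies \eqref{eq:budget}, its conclusion reads
\begin{equation}\label{eq:use}
\min\{A_j,\rho\}\le a+\lambda c(v')+\kappa .
\end{equation}

\emph{Step 2: $A_J\ge\rho$.}
By \eqref{eq:count} with $S=S_J$ and $Z=X$, the messages of $G_n$ use at most $e^{nA_J+o(n)}$ distinct codewords. So all but $L_ne^{nA_J+o(n)}$ of these messages are always in error. At most $M_ne^{-nE}=o(|G_n|)$ messages of the subcode are always in error. Therefore $|G_n|\le L_ne^{nA_J+o(n)}$, which gives $A_J\ge\rho$.

Let $j^*$ be the least $j$ with $A_j\ge\rho$. Then $1\le j^*\le J$.

\emph{Step 3: A short window.}
Put $g_j=H_k(X_j|X_{<j},U_{S_j})$. We claim that
\begin{equation}\label{eq:short}
g_j\le b\kappa,\qquad1\le j<j^*.
\end{equation}
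Split the $N$ blocks into $b$ consecutive segments of nearly equal length. For a typical message, the sum of $-\ln Q(x_j|x_{<j},u_{S_j})$ over the blocks is $ng_j+o(n)$. Some segment contributes at least a fraction $1/b$ of this sum. Take that segment as the window.

Classify the messages of $G_n$ by the chosen segment, $m_{S_j}$, $\bx_{<j}$, and the part of $\bx_j$ outside the segment. Under $Q^N(\cdot|\bU_{S_j}(m))$, the last two items have joint probability at least
\[
\exp\{-nH_k(X_{\le j}|U_{S_j})+ng_j/b-o(n)\}.
\]
Hence there are at most $e^{n(A_j-g_j/b)+o(n)}$ classes. By \eqref{eq:bchoice}, we may use \eqref{eq:use} with $\lambda=1/b$ and $v'=\frac12$. Since $A_j<\rho$ and $c(\frac12)=0$, we get $A_j\le A_j-g_j/b+\kappa$, which is \eqref{eq:short}.

\emph{Step 4: A long window.}
Let $S=S_{j-1}$, and let $S'\supseteq S$ be closed. Call a value $u_S$ \emph{active} if the law of $U_{S'}$ given $U_S=u_S$ is not a point mass. Let $\lambda$ be the probability that $U_S$ is active.

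Suppose that $Q(u)>0$ and that $Q_i(\cdot|u_{\pi(i)})$ is a point mass for all $i\in S'\setminus S$. Then $Q(u_{S'}|u_S)=1$ by \eqref{eq:factor}, so $u_S$ is inactive. Consequently,
\begin{equation}\label{eq:lambda}
\lambda\le\sum_{i\in S'\setminus S}\ell_i .
\end{equation}

Let $X_j^\circ$ equal $X_j$ when $U_S$ is inactive, and a blank symbol otherwise. An inactive value of $U_S$ determines $U_{S'}$, and an active value determines $X_j^\circ$. Therefore
\begin{equation}\label{eq:blank}
H_k(X_j^\circ|X_{<j},U_S)=H_k(X_j^\circ|X_{<j},U_{S'})\le H_k(X_j|X_{<j},U_{S'}).
\end{equation}

Classify the messages of $G_n$ by $m_S$ and the sequence corresponding to $Z=(X_{<j},X_j^\circ)$. Take as the window the union of the blocks in which $\bU_S(m)$ is active. This window is determined by $m_S$, and it has size $\lambda n+o(n)$ by typicality. By \eqref{eq:count} and \eqref{eq:blank}, we may use \eqref{eq:use} with $a=A_{j-1}+H_k(X_j|X_{<j},U_{S'})$ and $v'=v$. Together with \eqref{eq:lambda}, this gives
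\begin{equation}\label{eq:long}
\min\{A_j,\rho\}-A_{j-1}\le H_k(X_j|X_{<j},U_{S'})+c(v)\sum_{i\in S'\setminus S_{j-1}}\ell_i+\kappa .
\end{equation}

\emph{Step 5: Summation.}
For $1\le j<j^*$, use \eqref{eq:long} with $S'=S_j$. The entropy term is at most $b\kappa$ by \eqref{eq:short}. For $j=j^*$, use it with $S'=\{1,\dots,\nu\}$, in which case the entropy term vanishes.

The left sides add up to $\rho$. By Lemma~\ref{lm:chain}, the sets $S'\setminus S_{j-1}$ are pairwise disjoint and do not meet $S_0$. Thus
\begin{equation}
\rho\le d\,c(v)+J(b+1)\kappa\le d\,c(v)+3J\sqrt\kappa,
\end{equation}
which contradicts \eqref{eq:vchoice2}.
\end{proof}

\section{Upper Bounds of Sphere-Packing Type}\label{sc:sp}

The usual sphere-packing argument fixes an input composition and finds an auxiliary channel $V$ over which the desired rate cannot be supported. The divergence of $V$ from $W$ then bounds the exponent. We first define the best value that this method could give if one knew exactly which rates each $V$ supports.

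Let $P_k$ be uniform on $\calX^k$, and let $V$ be a DMC from $\calX^k$ to $\calY^k$. Consider codes of constant composition $P_k$, used over $V$ with the metric $q_w$ and list size one. Let $C_w(V)$ be the supremum of the rates, per letter of $\calX$, at which such codes attain an exponentially small error probability. Define
\begin{equation}
E_w^*(\rho)=\inf\Big\{\frac1kD(V\|W^k|P_k):\ k\ge1,\ C_w(V)\le\rho\Big\}.
\end{equation}

This is a lower bound on the mismatched sphere-packing exponent of \cite{Genie}. Indeed, for composition $P$ and rate $\rho$ that exponent is $\min_{V}D(V\|W|P)$, where $V$ ranges over a set that depends on $(q_w,P,\rho)$ but not on $W$. By \cite[Theorem 2]{Genie}, for every DMC it bounds the exponent of codes of composition $P$ and any rate above $\rho$. Applying that theorem to an admissible $V$ in place of $W$, with $P=P_1$, shows that $C_w(V)\le\rho$. Maximizing over $P$ can only increase the bound. The same reasoning applies to its $k$-letter versions.

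The stronger bound of \cite{SBrel} has a different form. Let $W_{YZ|X}$ be any extension of $W$ with a second finite output $Z$. For the uniform composition, the bound is \cite[Theorem 1 and Proposition 1]{SBrel}
\begin{equation}\label{eq:Ebar}
\overline E_w(\rho)=\min_{P_{XZ}:\,P_X=P_1,\ I(X;Z)\le\rho}\Big\{D(P_{Z|X}\|W_{Z|X}|P_1)+\max_{P_{U|XZ}}\eta\Big\},
\end{equation}
where
\begin{equation}\label{eq:eta}
\eta=\sup_{s\ge0}\ -\mathbb E\ln\sum_yW_{Y|XZ}(y|X,Z)\,e^{s[q_w(\tilde X,y)-q_w(X,y)]}.
\end{equation}
Here $U$ is an auxiliary variable with at most $|\calX|^2|\mathcal Z|+1$ values, and $\tilde X$ is a conditionally independent copy of $X$ given $(Z,U)$.

\begin{theorem}\label{th:sp}
Let $w$ be $\gamma$-separated, let $0<\rho<C$, and put $\delta=\delta(\rho/J)$.

(a) If $\gamma\le\delta-p$, then
\begin{equation}
JD(\delta-\gamma\|p)\le E_w^*(\rho)\le J\Esp(\rho/J).
\end{equation}

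(b) Put $\beta=\ln\frac{1-\delta}\delta$ and $\theta=\frac{(1-2\delta)^2}{2\beta}$. If
\begin{equation}\label{eq:near}
J\ln\frac{\delta(1-p)}{p(1-\delta)}\le\theta,
\end{equation}
then $\overline E_w(\rho)\ge J\Esp(\rho/J)-\gamma$ for every extension $W_{YZ|X}$.
\end{theorem}

As $\rho\uparrow C$, the left side of \eqref{eq:near} tends to zero and the right side has a positive limit. So \eqref{eq:near} holds on an interval of rates below $C$. Combining the theorem with Corollary~\ref{cr:rel} gives the following.

\begin{corollary}
For $J\Rcr\le\rho<C$, we have $E_w^*(\rho)/E_w(\rho)\to J$ as $\gamma\to0$. If \eqref{eq:near} also holds, then $\liminf_{\gamma\to0}\overline E_w(\rho)/E_w(\rho)\ge J$, however the extensions are chosen.
\end{corollary}

Both parts use one inequality. For a channel $V$ from $\calX^k$ to $\calY^k$, let $v_j$ be the expected fraction of flipped bits in layer $j$ under the input $P_k$, and let $\bar v=\frac1J\sum_jv_j$. Then
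\begin{equation}\label{eq:noise}
\frac1kD(V\|W^k|P_k)\ge JD(\bar v\|p).
\end{equation}
To see this, apply data processing to the noise $X\oplus Y$. Its divergence from a product law is at least the sum of the divergences of its $kJ$ marginals, and convexity gives \eqref{eq:noise}.

\subsection{Proof of Part (a) of Theorem \ref{th:sp}}

\begin{proof}
For the upper bound, let $V$ consist of $J$ parallel BSCs with crossover probability $\delta$. Its Shannon capacity is $\rho$, and its divergence from $W$ is $JD(\delta\|p)$.

For the lower bound, put $c_+(v)=c(\min\{v,\frac12\})$, which is convex and nonincreasing. We show that every $V$ satisfies
\begin{equation}\label{eq:CV}
C_w(V)\ge\sum_jc_+(v_j+\gamma).
\end{equation}
Use a product of independent, uniformly random codebooks, one in each layer. Give layer $j$ any rate $r_j<c_+(v_j+\gamma)$ if this quantity is positive, and a single random word otherwise.

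Suppose that a wrong message scores at least as high as the transmitted one, and let $j$ be the first layer in which their indices differ. By separation, its word $\bx_j'$ satisfies $\dH(\bx_j',\bY_j)\le\dH(\bx_j,\bY_j)+\gamma n$. Fix $\epsilon>0$. The input and output blocks are i.i.d., so $\dH(\bx_j,\bY_j)\le(v_j+\epsilon)n$ except with exponentially small probability. A wrong word is uniform and independent of the output. It lies within distance $(v_j+\gamma+\epsilon)n$ of $\bY_j$ with probability at most $e^{-nc_+(v_j+\gamma+\epsilon)}$. For small $\epsilon$, the average error probability is therefore exponentially small.

When $n/k$ is a multiple of $|\calX|^k$, each codeword has composition $P_k$ with a probability $\omega_n$ that decays only polynomially. With probability at least $\omega_n/2$, such codewords form a fraction at least $\omega_n/2$ of the code. By Markov's inequality, one of these realizations has exponentially small error probability. The same is then true of its constant-composition subcode, which proves \eqref{eq:CV}.

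If $C_w(V)\le\rho$, then \eqref{eq:CV} and convexity give $c_+(\bar v+\gamma)\le\rho/J$. Hence $\bar v\ge\delta-\gamma\ge p$, and \eqref{eq:noise} completes the proof.
\end{proof}

\subsection{Proof of Part (b) of Theorem \ref{th:sp}}

\begin{proof}
Fix a feasible $P_{XZ}$ for which the divergence in \eqref{eq:Ebar} is finite, and let $(X,Z,Y)\sim P_{XZ}W_{Y|XZ}$. Put $v_j=\Pr\{X_j\ne Y_j\}$. By data processing and \eqref{eq:noise},
\begin{equation}\label{eq:DZ}
D(P_{Z|X}\|W_{Z|X}|P_1)\ge D(P_{Y|X}\|W|P_1)\ge JD(\bar v\|p).
\end{equation}
Since $\eta\ge0$, we are done if $\bar v\ge\delta$. Assume that $\bar v<\delta$. The constraint $I(X;Z)\le\rho$ gives $H(X|Z)\ge Jh(\delta)$. By the chain rule, some $j$ satisfies
\begin{equation}\label{eq:Psi}
\Psi\triangleq H(X_j|Z,X_{<j})-h(\delta)-\beta(v_j-\delta)\ge\beta(\delta-\bar v).
\end{equation}

Condition on a value of $(Z,X_{<j})$. Under the conditional law, write
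\[
\alpha=\Pr\{X_j=1\},\qquad a=\Pr\{Y_j=1\},\qquad a_x=\Pr\{Y_j=1|X_j=x\},
\]
with $a_x$ arbitrary if $X_j=x$ has probability zero. Let $\chi=\alpha(1-\alpha)(a_1-a_0)$ be the conditional covariance of $X_j$ and $Y_j$. The conditional probability of $X_j\ne Y_j$ is $(1-a)\alpha+a(1-\alpha)-2\chi$. Using the identity $h(\delta)+\beta(x-\delta)=h(x)+D(x\|\delta)$, we obtain $\Psi=\mathbb E\psi$, where
\begin{align}
\psi&=2\beta\chi-(1-a)D(\alpha\|\delta)-aD(1-\alpha\|\delta)\nonumber\\
&\le2\beta\chi-2\big[(1-a)(\alpha-\delta)^2+a(1-\delta-\alpha)^2\big]\nonumber\\
&\le2\beta\chi-2a(1-a)(1-2\delta)^2.\label{eq:psi}
\end{align}
The first inequality is Pinsker's, and the second follows by minimizing the bracket over $\alpha$.

Choose $U=X_{<j}$ and $s=\theta/w_j$ in \eqref{eq:eta}. Then $\tilde X_{<j}=X_{<j}$, and separation gives
\[
s[q_w(\tilde X,y)-q_w(X,y)]\le\theta\big(1\{X_j\ne y_j\}-1\{\tilde X_j\ne y_j\}\big)+\theta\gamma .
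\]
Jensen's inequality lets us average over the lighter layers of $X$ inside the logarithm. This gives $\eta\ge\mathbb E\xi-\theta\gamma$, where
\begin{equation}
\xi=-\alpha(1-\alpha)\Big[\ln\big(a_1e^{-\theta}+(1-a_1)e^\theta\big)+\ln\big(a_0e^\theta+(1-a_0)e^{-\theta}\big)\Big].
\end{equation}
Since $\beta\ge2(1-2\delta)$, we have $\theta\le\frac14$. As $e^x\le1+x+x^2$ for $|x|\le1$, a Bernoulli variable $Y'$ satisfies $\ln\mathbb Ee^{\pm2\theta(Y'-\mathbb EY')}\le4\theta^2\operatorname{Var}Y'$. Therefore
\begin{align}
\xi&\ge2\theta\chi-4\theta^2\alpha(1-\alpha)\big[a_1(1-a_1)+a_0(1-a_0)\big]\nonumber\\
&\ge2\theta\chi-4\theta^2a(1-a)\ \ge\ \frac\theta\beta\,\psi .
\end{align}
The second inequality uses $\alpha a_1(1-a_1)+(1-\alpha)a_0(1-a_0)\le a(1-a)$. The third follows from \eqref{eq:psi} and the definition of $\theta$. By \eqref{eq:Psi},
\begin{equation}\label{eq:etalow}
\eta\ge\theta(\delta-\bar v)-\gamma .
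\end{equation}

The left side of \eqref{eq:near} is the derivative of the convex function $JD(\cdot\|p)$ at $\delta$. Hence $JD(\bar v\|p)\ge JD(\delta\|p)-\theta(\delta-\bar v)$. Adding \eqref{eq:DZ} and \eqref{eq:etalow} now proves the claim.
\end{proof}

\section{Summary and Discussion}\label{sc:sum}

For $J$ parallel BSCs with widely separated decoding weights, and for $J\Rcr\le\rho<C$, we obtained three distinct limiting exponents:
\begin{equation}
\Esp(\rho)\ <\ \Esp(\rho/J)\ <\ J\Esp(\rho/J).
\end{equation}
They belong, respectively, to product-space random coding with independent codewords, to the best codes, and to the sphere-packing method. With equal weights, all three equal $J\Esp(\rho/J)$. So the matched tightness theorem has no general mismatched counterpart in terms of these bounds, even at high rates and in multi-letter form.

The two gaps have different causes. In an ensemble with too few codebooks, some heavy layer contains many words that differ only in a short window. A burst of noise in that window outweighs all lighter layers. The sphere-packing method, on the other hand, chooses one auxiliary channel that defeats every code of a given composition, and so it pays for extra noise in all $J$ layers. Any particular code can be defeated in a single layer, but which layer that is depends on the code.

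Our exact formulas concern the worst case over the weights, at rates above the relevant critical rate. For fixed weights we have only the two-sided bounds of Theorems~\ref{th:rel} and~\ref{th:rc}. Theorem~\ref{th:rc} makes no claim about constructions that keep an exponentially small fraction of a larger codebook, such as the binning scheme of \cite{SBach}. Finally, the results concern exponents only, and they do not decide the Csisz\'ar--Narayan conjecture on rates.

\begin{thebibliography}{99}

\bibitem{Elias} P.~Elias, ``List decoding for noisy channels,'' in \emph{IRE WESCON Conv. Rec.}, part~2, 1957, pp.~94--104.

\bibitem{Wozencraft} J.~M. Wozencraft, ``List decoding,'' Res. Lab. Electron., MIT, Quarterly Progress Report 48, pp.~90--95, 1958.

\bibitem{Ratio} A.~Somekh-Baruch, ``Ratio list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp.~2179--2189, 2019, arXiv:1810.08161.

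\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels.~I,'' \emph{Inf. Control}, vol.~10, no.~1, pp.~65--103, 1967.

\bibitem{CKbook} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{Merhav} N.~Merhav, ``List decoding---random coding exponents and expurgated exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6749--6759, 2014.

\bibitem{CK81} I.~Csisz\'ar and J.~K\"orner, ``Graph decomposition: A new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~5--12, 1981.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~35--43, 1995.

\bibitem{Lapidoth} A.~Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, pp.~1439--1452, 1996.

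\bibitem{SBach} A.~Somekh-Baruch, ``On achievable rates and error exponents for channels with mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~2, 2015, arXiv:1305.0547.

\bibitem{Multiuser} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Multiuser random coding techniques for mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016, arXiv:1311.6635.

\bibitem{Saddle} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014, arXiv:1303.6166.

\bibitem{Expurgated} J.~Scarlett, L.~Peng, N.~Merhav, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Expurgated random-coding ensembles: Exponents, refinements and connections,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014, arXiv:1307.6679.

\bibitem{MY} H.~K. Miyamoto and S.~Yang, ``Error exponents for randomised list decoding,'' arXiv:2601.09519, 2026.

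\bibitem{Survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~17, 2020, arXiv:2003.11694.

\bibitem{KG} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A sphere-packing error exponent for mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{Genie} A.~Somekh-Baruch, ``Upper bounds on the mismatched reliability function and capacity using a genie receiver,'' arXiv:2203.08524, 2022.

\bibitem{SBrel} A.~Somekh-Baruch, ``An upper bound on the reliability function of the DMC,'' arXiv:2209.00968, 2022.

\bibitem{BGD} M.~Bondaschi, A.~Guill\'en i F\`abregas, and M.~Dalai, ``Mismatched decoding reliability function at zero rate,'' arXiv:2101.10238, 2021.

\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

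\bibitem{Topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, pp.~305--321, 1978.

\end{thebibliography}

\end{document}
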